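# Beyond the Stein hull: oracle inequalities for arbitrary estimators in inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the inverse problem $Y=Af+\epsilon\xi$, with a known compact operator and a Gaussian white noise of known level. We ask what it costs to perform as well as the best member of a given list of estimators, which use the whole observation and are only assumed to be measurable. We first show that the condition on the penalty behind the Stein hull gives a penalized oracle inequality, with leading constant one, for any countable list of estimators with finite bandwidths. We then find, up to constant factors, the smallest possible remainder for lists of $M$ unrestricted estimators. It is $\inf_{t>0}\{t\log^2M+\rho_t\}$, where $\rho_t$ is a minimax risk in an explicit weighted norm. This holds for every spectrum and every $M\ge2$, provided that, in the singular basis, the parameter set is either solid and quadratically convex, or a product of star-shaped sets over blocks of comparable singular values. The upper bounds are existence results, obtained by a minimax argument. The lower bound combines random codes with secret sharing across the spectrum.

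## Contents

1. Introduction
2. Oracles for arbitrary estimators
3. Penalties and oracle inequalities
4. The smallest remainder
5. Examples and discussion
6. Proofs and technical lemmas

## 1. Introduction

Consider the problem of recovering $f$ from

$$Y=Af+\epsilon\xi,\tag{1.1}$$

where $A$ is a known injective compact operator between Hilbert spaces, $\epsilon>0$ is known and $\xi$ is a Gaussian white noise. Let $(b_k,\phi_k,\psi_k)_{k\ge1}$ be a singular system of $A$. With $\theta_k=\langle f,\phi_k\rangle$ and $z_k=b_k^{-1}\langle Y,\psi_k\rangle$, the model becomes

$$z_k=\theta_k+\sigma_k\xi_k,\qquad \sigma_k=\epsilon b_k^{-1},\tag{1.2}$$

where $\theta\in\ell^2$, the $\xi_k$ are independent standard Gaussian variables and $\sigma_k\to\infty$. An *estimator* is any measurable map $T$ from the observation $z$ to $\ell^2$. Its risk is $R(\theta,T)=\mathbb E_\theta\|T-\theta\|^2\in[0,\infty]$.

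Given estimators $T_1,T_2,\dots$, one would like to find $\theta^\star$ such that

$$R(\theta,\theta^\star)\le\inf_i\{R(\theta,T_i)+\text{remainder}\}.\tag{1.3}$$

The risk hull method of Cavalier and Golubev [8] treats this question, up to a factor close to one, for projection estimators. Marteau [16] showed that the penalized blockwise Stein rule of [9] is a risk hull method for blockwise constant filters. He isolated the condition that the penalty has to meet, and asked how small a hull can be. He also described an oracle inequality over all estimators as an ideal that is usually out of reach, and worked with linear filters for this reason.

In practice, however, the procedures to be compared are seldom linear. They may be Stein rules with different penalties, thresholding rules, or iterations with a data-driven stopping time. Many are not even continuous in the data. In this paper we study (1.3) with no regularity assumption on the $T_i$.

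Our first result is that the condition of [16] is not tied to linear filters. It gives (1.3), with an explicit penalty, for every countable family of estimators with finite bandwidths.

Our main result identifies the smallest remainder that can be guaranteed, on a set $\Theta$, for all families of $M$ estimators. For ellipsoids and hyperrectangles in the singular basis, and more generally for solid quadratically convex sets, it equals

$$\inf_{t>0}\Big\{t\log^2M+\sup_{\theta\in\Theta}\sum_k\min\Big(1,\frac{\sigma_k^2}{t}\Big)\min(\theta_k^2,\sigma_k^2)\Big\}\tag{1.4}$$

up to absolute constants. Nothing is assumed about the decay of the singular values. An analogous formula holds for products of star-shaped sets over blocks of comparable singular values, which allows sparsity constraints.

Section 2 defines the problem and reviews earlier work. Section 3 contains the penalized oracle inequality, and Section 4 the matching upper and lower bounds. Section 5 applies them to a single block and to mildly ill-posed problems. The main proofs are in Section 6.

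## 2. Oracles for arbitrary estimators

**Definition 1.** *Let $\Theta\subset\ell^2$ be non-empty and $M\ge2$. We denote by $\mathcal R_M(\Theta)$ the infimum of the numbers $r\geq 0$ with the following property: for any estimators $T_1,\dots,T_M$, there exists an estimator $\theta^\star$ such that*

$$R(\theta,\theta^\star)\le\min_{i\le M}R(\theta,T_i)+r,\qquad\forall\theta\in\Theta.$$

The estimator $\theta^\star$ is not required to be one of the $T_i$. Clearly $\mathcal R_M(\Theta)$ is at most the minimax risk on $\Theta$, and the interesting case is when it is much smaller.

Structured families have been studied extensively. In the direct problem, a remainder of order $\epsilon^2\log M$ is attained for projections (Leung and Barron [15]) and for affine estimators of bounded operator norm (Bellec [3]). For ordered smoothers it is of order $\epsilon^2$ (Bellec and Yang [4]). In inverse problems, Golubev [12] extended the risk hull approach to ordered smoothers and arbitrary spectra. Affine and least squares estimators are aggregated in [10] and [1]. Bellec and Zhang [5] obtained oracle inequalities for nonlinear estimators under a Lipschitz condition.

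Two earlier methods accept arbitrary estimators. Nemirovski [17] adds artificial noise in order to create two independent samples. The oracle is then evaluated at a higher noise level, where the risk of a general estimator can be very different. Baraud, Giraud and Huet [2] use a single sample in the direct problem. Their leading constant exceeds one, and their remainder involves the dimension of a linear space approximating the estimator. Neither method determines $\mathcal R_M(\Theta)$.

Throughout, $L=\log M$. We write $u\lesssim v$ if $u\le Cv$, and $u\simeq v$ if also $v\lesssim u$. The dependence of the constants is given in each statement.

## 3. Penalties and oracle inequalities

Let $I_1,I_2,\dots$ be any partition of the indices into finite blocks. Set

$$\|\theta\|_{(j)}^2=\sum_{k\in I_j}\theta_k^2,\qquad V_j=\sum_{k\in I_j}\sigma_k^2,\qquad\Sigma_j^2=\sum_{k\in I_j}\sigma_k^4,\qquad\bar\sigma_j=\max_{k\in I_j}\sigma_k .$$

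For non-negative numbers $\mathrm{pen}_j$, define

$$\eta_j=\sum_{k\in I_j}\sigma_k^2(\xi_k^2-1),\qquad e_j=\mathbb E[\eta_j-\mathrm{pen}_j]_+ .$$

**Assumption A:** *The sum $\sum_je_j$ is finite.*

Assumption A2 of [16] requires this sum, taken over finitely many blocks, to be $O(\epsilon^2)$.

We say that an estimator has *bandwidth* $m\ge0$ if it vanishes outside $I_1\cup\dots\cup I_m$. Put

$$\tau_m^2(\theta)=\sum_{j\le m}\bar\sigma_j^2\,\min\big\{\|\theta\|_{(j)}^2+e_j,\ V_j+\mathrm{pen}_j\big\}.\tag{3.1}$$

**Theorem 1.** *Suppose that Assumption A holds. Let $(T_i)$ be a countable family of estimators with finite bandwidths $m_i$. Let $\pi_i>0$ satisfy $\sum_i\pi_i\le1$, and let $\kappa>0$. There exists an estimator $\theta^\star$ such that, for all $\theta\in\ell^2$,*

$$R(\theta,\theta^\star)\le\inf_i\Big\{R(\theta,T_i)+4\tau_{m_i}(\theta)\Big[1+\log\frac1{\pi_i}+\log_+\frac{\tau_{m_i}(\theta)}{\kappa}\Big]\Big\}+8\kappa+2\sum_je_j .$$

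Each estimator pays only for the frequencies that it uses. Suppose for instance that the $\sigma_k$ are comparable within each block and that $\mathrm{pen}_j\lesssim V_j$. Then $\tau_m(\theta)\lesssim(\sum_{j\le m}\Sigma_j^2)^{1/2}$ for all $\theta$. Up to logarithmic factors, this is the size of the risk hull penalty of [8] for projection estimators. Blocks carrying little signal contribute less.

Estimators of infinite bandwidth are handled by truncation. If $\Pi_m$ is the projection on the first $m$ blocks, then

$$R(\theta,\Pi_mT)\le R(\theta,T)+\sum_{j>m}\|\theta\|_{(j)}^2,\tag{3.2}$$

and Theorem 1 applies to the family of all truncations.

The penalized blockwise Stein rule appears in the proof as an auxiliary estimator. Its error bounds the cost of comparing the $T_i$, whatever they are.

## 4. The smallest remainder

For $t>0$, let $\rho_t(\Theta)$ be the minimax risk for a loss that discounts the well-observed coordinates:

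$$\rho_t(\Theta)=\inf_T\sup_{\theta\in\Theta}\mathbb E_\theta\sum_k\min\Big(1,\frac{\sigma_k^2}{t}\Big)(T_k-\theta_k)^2 .$$

Then set

$$\Phi_M(\Theta)=\inf_{t>0}\big\{t\log^2M+\rho_t(\Theta)\big\}.\tag{4.1}$$

A non-empty set is *star-shaped* if it is stable under multiplication by any number in $[0,1]$.

**Theorem 2.** *For every star-shaped $\Theta\subset\ell^2$ and every $M\ge2$, we have $\mathcal R_M(\Theta)\le20\,\Phi_M(\Theta)$.*

The converse holds under either of the following conditions.

**Assumption B1:** *There is a partition into finite blocks $I_j$, with $\max_{I_j}\sigma_k^2\le\Gamma\min_{I_j}\sigma_k^2$, and there are star-shaped sets $\Theta_j\subset\mathbb R^{I_j}$, such that*

$$\Theta=\{\theta\in\ell^2:(\theta_k)_{k\in I_j}\in\Theta_j\text{ for all }j\}.$$

**Assumption B2:** *The non-empty set $\Theta$ is solid: if $\theta\in\Theta$ and $|\theta'_k|\le|\theta_k|$ for all $k$, then $\theta'\in\Theta$. It is also quadratically convex: the set $\{(\theta_k^2)_k:\theta\in\Theta\}$ is convex.*

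Assumption B1 allows sparsity or $\ell^p$ constraints, for any $p>0$, inside each block. Assumption B2 describes the type of sets studied by Donoho, Liu and MacGibbon [11].

**Theorem 3.** *Suppose that Assumption B1 or Assumption B2 holds. Then, for every $M\ge2$,*

$$c\,\Phi_M(\Theta)\le\mathcal R_M(\Theta)\le20\,\Phi_M(\Theta).$$

*The constant $c>0$ depends only on $\Gamma$ under B1, and is absolute under B2. Under B2, $\Phi_M(\Theta)$ is moreover equivalent to (1.4), with absolute constants.*

The choice between arbitrary procedures is thus reduced to an ordinary estimation problem.

The lower bound cannot be obtained from the hardest frequency band alone. Take $\Theta=\mathbb R^n$, $M=2$, and the variances $1,2^{-1/2},\dots,n^{-1/2}$. Each band of comparable variances has a bounded remainder, whereas (1.4) is of order $\sqrt{\log n}$. Independent constructions in different bands do not help, since they multiply the number of estimators. We therefore spread the identity of the best estimator over all the bands, by means of a secret sharing scheme.

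## 5. Examples and discussion

We begin with a single block, the other coordinates of $\theta$ being zero. The admissible range found in [16] for the penalty is $\Sigma_j\lesssim\mathrm{pen}_j\lesssim V_j$. Both of its endpoints turn out to be intrinsic quantities.

**Corollary 1.** *For any finite block $I_j$ and any singular values, with absolute constants,*

$$\mathcal R_2(\mathbb R^{I_j})\simeq\Sigma_j,\qquad\text{and}\qquad\mathcal R_M(\mathbb R^{I_j})\simeq V_j\quad\text{if }\log^2M\ge|I_j| .$$

*If $\sigma_k=\sigma$ on $I_j$, and $\Theta\subset\mathbb R^{I_j}$ is any star-shaped set with minimax risk $R^*$, then for all $M\geq2$*

$$\mathcal R_M(\Theta)\simeq\min\big\{R^*,\ \sigma\sqrt{R^*}\log M\big\}.$$

PROOF. For $\Theta=\mathbb R^{I_j}$, the expression minimized in (1.4) is $tL^2+\sum_{I_j}\min(\sigma_k^2,\sigma_k^4/t)$. The sum equals $\Sigma_j$ at $t=\Sigma_j$ and is non-increasing in $t$. This gives the first claim. The second follows from $t+\min(\sigma_k^2,\sigma_k^4/t)\ge\sigma_k^2$ and from letting $t\to0$. In the last case $\rho_t=\min(1,\sigma^2/t)R^*$, so that $\Phi_M=\min\{R^*,2\sigma L\sqrt{R^*}\}$. □

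We now turn to mildly ill-posed problems.

**Assumption C:** *There exists $\beta>0$ such that $b_k\simeq k^{-\beta}$.*

For $s,r>0$ and $\epsilon\le1$, set

$$\Theta(s,r)=\Big\{\theta:\sum_kk^{2s}\theta_k^2\le r^2\Big\},\qquad N=\epsilon^{-2/(2s+2\beta+1)} .$$

The minimax risk on $\Theta(s,r)$ is of order $N^{-2s}$. Define

$$\psi(u)=N^{-2s}\min\Big(1,\frac u{\sqrt N}\Big)^{\chi},\qquad\chi=\min\Big(1,\frac{2s}{s+\beta}\Big).$$

In the next two corollaries, the constants depend only on $s$, $r$, $\beta$ and the constants of Assumption C.

**Corollary 2.** *Under Assumption C, $\mathcal R_M(\Theta(s,r))\simeq\psi(\log M)$ for all $M\ge2$ and $\epsilon\le1$.*

Hence the remainder is negligible with respect to the minimax risk if and only if $\log M=o(\sqrt N)$. For fixed $M$, its order is

$$\epsilon^{(4s+1)/(2s+2\beta+1)}\quad\text{if }s\ge\beta,\qquad\qquad\epsilon^{2s/(s+\beta)}\quad\text{if }s<\beta .$$

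The minimax risk itself has no such change of regime. When $s<\beta$, the cost is generated far above the frequency $N$, where a minimax filter makes no attempt to estimate the signal.

PROOF. Let $h=\min(1,L/\sqrt N)$. For $x\ge1$ and $\theta\in\Theta(s,r)$, splitting the sum at $N$ gives

$$\sum_{k\le xN}\sigma_k^2\min(\theta_k^2,\sigma_k^2)\lesssim N^{-4s-1}x^{2(\beta-s)_+},\qquad\sum_{k\ge xN}\theta_k^2\lesssim(xN)^{-2s}.\tag{5.1}$$

If $h<1$, optimizing in $t$ bounds (1.4) by a multiple of $N^{-2s}(hx^{(\beta-s)_+}+x^{-2s})$. The choice $x=h^{-\chi/(2s)}$ gives $\psi(L)$. If $h=1$, let $t\to0$ instead.

For the lower bound, take $x=1$ if $s\ge\beta$, and $x=h^{-1/(s+\beta)}$ otherwise. The number $Nx^{-2s-2\beta}$ equals $N$ or $\min(N,L^2)$, so it is comparable to its ceiling $n$. Put $\theta_k=c\sigma_k$ on $n$ consecutive indices starting from $\lceil xN\rceil$, and $\theta_k=0$ elsewhere. Then $\theta\in\Theta(s,r)$ for small $c$. On these indices $\sigma_k^2\simeq\omega:=\epsilon^2(xN)^{2\beta}$. Hence (1.4) is at least a multiple of $\omega\min(n,L\sqrt n)\simeq\psi(L)$. □

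Theorem 1 removes the need to know the ellipsoid.

**Corollary 3.** *Under Assumption C, for any $T_1,\dots,T_M$ and $\epsilon\le1$, there is a single estimator $\theta^\star$ such that, for all $s,r>0$ and all $\theta\in\Theta(s,r)$,*

$$R(\theta,\theta^\star)\le\min_iR(\theta,T_i)+C\psi\big(\log(M/\epsilon)\big).$$

PROOF. Take the dyadic blocks $I_j=[2^{j-1},2^j)$, $\mathrm{pen}_j=V_j$ and $\kappa=\epsilon^2$. Bernstein's inequality and the Cauchy–Schwarz inequality give $e_j\lesssim\epsilon^2\exp(-c2^j)$. Let $w_m=1/\{2(m+1)(m+2)\}$ for $m\ge0$. Apply Theorem 1 to the truncations $\Pi_mT_i$, with weights $w_m/M$, together with the projection estimators $\Pi_mz$, with weights $w_m$.

Let $h=\min(1,\log(M/\epsilon)/\sqrt N)$ and $x=h^{-\chi/(2s)}$, and choose $m$ with $xN\le2^m<2xN$. As in (5.1), $\tau_m(\theta)\lesssim N^{-2s-1/2}x^{(\beta-s)_+}$. Both $m$ and $\log_+(\tau_m(\theta)/\kappa)$ are $O(\log(2/\epsilon))$. If $h<1$, we conclude with $\Pi_mT_i$ and (3.2). If $h=1$, the estimator $\Pi_mz$ gives $R(\theta,\theta^\star)\lesssim N^{-2s}$. □

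By Corollary 2, this remainder is optimal on every $\Theta(s,r)$ as soon as $M$ is at least a fixed positive power of $1/\epsilon$. For smaller $M$, we do not claim that the extra logarithm is necessary.

Theorem 3 does need some compatibility between $\Theta$ and the singular basis. Let $\Theta=\{(u,u):u\in\mathbb R^n\}$, with variance $1$ on the first half of the coordinates and $n$ on the second. Then $\Phi_2(\Theta)\gtrsim n$. By sufficiency and Corollary 1, however, $\mathcal R_2(\Theta)\simeq\sqrt n$.

Finally, our estimators come from a minimax argument. Their efficient computation and the exact constants remain open.

## 6. Proofs and technical lemmas

### 6.1. Labelled priors

A *labelled prior* is a finitely supported law for a pair $(\theta,J)$, independent of the noise. We associate with it

$$\delta=\mathbb E[\theta\mid z],\qquad\delta_J=\mathbb E[\theta\mid z,J],\qquad\Delta=\delta_J-\delta,$$

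and the gain obtained from knowing the label,

$$D=\mathbb E\|\Delta\|^2=\mathbb E\|\delta-\theta\|^2-\mathbb E\|\delta_J-\theta\|^2 .\tag{6.1}$$

The first lemma is a form of the classical minimax theorem.

**Lemma 1.** *Let $F:\Theta\to[0,\infty]$. Suppose that every finitely supported prior $\mu$ on $\Theta$ has Bayes risk at most $\int F\,d\mu$. Then some estimator satisfies $R(\theta,\theta^\star)\le F(\theta)$ on $\Theta$. The same holds for any Hilbert norm equivalent to that of $\ell^2$. Moreover,*

$$\mathcal R_M(\Theta)=\sup D,\tag{6.2}$$

*where the supremum is over the labelled priors on $\Theta$ with at most $M$ labels.*

PROOF. We may discard the points where $F=\infty$. Fix $\theta^0$ among the remaining points, if there are any. For $\alpha>0$, let

$$K_{\theta,\alpha}=\{T\in L^2(P_{\theta^0};\ell^2):R(\theta,T)\le F(\theta)+\alpha\}.$$

Since $\inf_k\sigma_k>0$, all the laws $P_\theta$ are equivalent. By Fatou's lemma, the convex sets $K_{\theta,\alpha}$ are closed, hence weakly closed. The set $K_{\theta^0,1}$ is bounded, hence weakly compact. It is therefore enough to show that $\bigcap_{i=0}^nK_{\theta^i,\alpha}\ne\emptyset$ for any $\theta^1,\dots,\theta^n$ and any $\alpha>0$.

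The vectors of $\mathbb R^{n+1}$ which dominate $(R(\theta^i,T))_i$ for some $T$ form a convex, upward closed set. If it did not contain $(F(\theta^i)+\alpha)_i$, a separating hyperplane would give a prior $\mu$ with $\int R(\theta,T)\,d\mu\ge\int F\,d\mu+\alpha$ for every $T$ with finite risks. The Bayes estimator for $\mu$ is bounded, so this contradicts the hypothesis. The argument is unchanged for an equivalent norm.

For the upper bound in (6.2), take $F=\min_iR(\cdot,T_i)+\sup D$ and label each $\theta$ by a minimizing index. The hypothesis then follows from (6.1) and $\mathbb E\|\delta_J-\theta\|^2\le\mathbb E\|T_J-\theta\|^2$. For the lower bound, take $T_i=\mathbb E[\theta\mid z,J=i]$ and integrate the inequality of Definition 1. □

Let $\xi'$ be an independent copy of $\xi$, and set $z'_k=z_k+\sigma_k\xi'_k$. The next lemma uses the independence of $\xi+\xi'$ and $\xi-\xi'$, as in [17]. The extra noise is only a device of proof, and the $T_i$ are never applied to $z'$.

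Put $p_i(z)=P(J=i\mid z)$ and $U=-\log p_J(z)\geq 0$.

**Lemma 2.** *For any labelled prior:*

*(i) $\mathbb E[\pi_Je^U]\le1$ whenever $\pi_i\geq0$ and $\sum_i\pi_i\le1$.*

*(ii) $D=\mathbb E\langle\theta-v,\Delta\rangle$ for every square integrable $v=v(z')$.*

*(iii) Let $a$ be a square integrable function of $(\theta,J,z')$, supported on a fixed finite set of coordinates. Then*

$$\mathbb E\langle a,\Delta\rangle=\mathbb E[U\zeta],\qquad\text{where }\zeta=\sum_k\sigma_ka_k(\xi'_k-\xi_k).$$

*Given $(\theta,J,z')$, the variable $\zeta$ is centered Gaussian with variance $2\sum_k\sigma_k^2a_k^2$.*

PROOF. For (i), condition on $z$. For (ii), note that $\mathbb E[\Delta\mid z,\xi']=0$ and $\mathbb E\langle\theta,\Delta\rangle=\mathbb E\langle\delta_J,\Delta\rangle=D$.

For (iii), differentiating Bayes' formula gives $\sigma_k^2\,\partial U/\partial z_k=-\Delta_k$, which is bounded. The variables $w_k=\xi'_k-\xi_k$ are independent $\mathcal N(0,2)$, and are independent of $(\theta,J,z')$. Since $z_k=(\theta_k+z'_k-\sigma_kw_k)/2$, Gaussian integration by parts yields

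$$\mathbb E[\sigma_kw_kU\mid\theta,J,z']=\mathbb E[\Delta_k\mid\theta,J,z'].$$

Multiply by $a_k$ and sum over $k$. The products are integrable because $U$ has an exponential moment by (i). □

### 6.2. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Let $v$ be the penalized blockwise Stein estimator computed from $z'$. On the block $I_j$,

$$v=\lambda_jz',\qquad\lambda_j=\Big(1-\frac{t_j^2}{\|z'\|_{(j)}^2}\Big)_+,\qquad t_j^2=2(V_j+\mathrm{pen}_j).$$

The variable $\nu_j^2=\|z'-\theta\|_{(j)}^2$ has the law of $2(V_j+\eta_j)$. Since $\lambda_j(1-\lambda_j)\|z'\|_{(j)}^2=\lambda_jt_j^2$, we have

$$\|v-\theta\|_{(j)}^2=(1-\lambda_j)\|\theta\|_{(j)}^2+\lambda_j(\nu_j^2-t_j^2).$$

Also $\|v-z'\|_{(j)}\le t_j$, so that $\|v-\theta\|_{(j)}\le t_j+\nu_j$. These two facts give

$$\mathbb E_\theta\|v-\theta\|_{(j)}^2\le\min\big\{\|\theta\|_{(j)}^2+2e_j,\ 8(V_j+\mathrm{pen}_j)\big\}.\tag{6.3}$$

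In particular, $v$ is square integrable.

Consider a labelled prior whose labels are indices of the family. Write $\Pi=\Pi_{m_J}$, $\Pi^\perp=\mathrm{Id}-\Pi$ and $\tau=\tau_{m_J}(\theta)$. Apply Lemma 2 with $a=\Pi(\theta-v)$. As $\mathbb E[\theta\mid z,\xi',J]=\delta_J$,

$$D=\mathbb E[U\zeta]+\mathbb E\langle\Pi^\perp(\delta_J-v),\Delta\rangle\le\mathbb E[U\zeta]+\tfrac12\mathbb E\|\Pi^\perp(\delta_J-v)\|^2+\tfrac12D .$$

By conditional orthogonality,

$$\mathbb E\|\Pi^\perp(\delta_J-\theta)\|^2+\mathbb E\|\Pi^\perp(\delta_J-v)\|^2=\mathbb E\|\Pi^\perp(v-\theta)\|^2 .$$

Using (6.1), then (6.3) and $\Pi^\perp T_J=0$, we obtain

$$\begin{aligned}\mathbb E\|\delta-\theta\|^2&\le\mathbb E\|\Pi(\delta_J-\theta)\|^2+\mathbb E\|\Pi^\perp(v-\theta)\|^2+2\mathbb E[U\zeta]\\&\le\mathbb E\|\Pi(T_J-\theta)\|^2+\mathbb E\|\Pi^\perp\theta\|^2+2\sum_je_j+2\mathbb E[U\zeta]\\&=\mathbb E\|T_J-\theta\|^2+2\sum_je_j+2\mathbb E[U\zeta].\end{aligned}\tag{6.4}$$

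It remains to bound the last term. Given $(\theta,J)$, the variable $\zeta$ is symmetric, with second moment at most $16\tau^2$ by (6.3). Hence

$$\mathbb E[\zeta_+\mid\theta,J]\le2\tau,\qquad\mathbb E[\zeta_+^2\mid\theta,J]\le8\tau^2 .$$

Use Young's inequality $xu\le x\log(x/4\kappa)+4\kappa e^u$ with $x=\zeta_+$ and $u=U+\log\pi_J$. By Lemma 2(i),

$$\mathbb E[U\zeta]\le\mathbb E\Big[\zeta_+\log\frac1{\pi_J}+\zeta_+\log\frac{\zeta_+}{4\kappa}\Big]+4\kappa .$$

If $\tau=0$ then $\zeta=0$. Otherwise, $\log(\zeta_+/4\kappa)\le\log_+(\tau/\kappa)+\zeta_+/(4\tau)$. Therefore

$$\mathbb E[U\zeta]\le\mathbb E\Big[2\tau\Big(1+\log\frac1{\pi_J}+\log_+\frac\tau\kappa\Big)\Big]+4\kappa .\tag{6.5}$$

Now let $F(\theta)$ be the right-hand side of the inequality in Theorem 1. Given a finitely supported prior, label each point by an index attaining the infimum up to $\alpha>0$. By (6.4) and (6.5), the Bayes risk is at most $\mathbb EF(\theta)+\alpha$. Let $\alpha\to0$ and apply Lemma 1. □

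**Proof of Theorem 2.** Fix $t>0$, and let $T$ have weighted risk at most $\rho<\infty$ on $\Theta$. Since $\theta/\sqrt2\in\Theta$, the estimator $v=\sqrt2\,T(z'/\sqrt2)$ has weighted risk at most $2\rho$.

Take a labelled prior on $\Theta$ with at most $M$ labels. Write $\theta-v=a+g$, where $a$ collects the finitely many coordinates with $\sigma_k^2\le t$. Lemma 2 and the inequality $\mathbb E\langle g,\Delta\rangle\le\frac12\mathbb E\|g\|^2+\frac12D$ give

$$D\le2\mathbb E[U\zeta]+\mathbb E\|g\|^2\le2t\,\mathbb EU^2+\frac1t\,\mathbb E\sum_k\sigma_k^2a_k^2+\mathbb E\|g\|^2\le2t\,\mathbb EU^2+2\rho .$$

By Lemma 2(i), $P(U>L+u)\le e^{-u}$. Thus $\mathbb EU^2\le(L+\sqrt2)^2\le10L^2$, and we conclude with (6.2). □

### 6.3. Codes and secret sharing

In this subsection the noise is white, with variance one. For a star-shaped set $X\subset\mathbb R^n$, let $d(X)$ be the minimax quadratic risk for estimating $x\in X$ from $x+Z$, where $Z\sim\mathcal N(0,\mathrm{Id})$. It plays the role of a dimension.

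We show that $X$ contains a code whose decodability changes over a range of amplitudes of length $O(d(X)^{-1/2})$. The first step is the local entropy argument of Le Cam and Birgé [7].

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. If $K\ge2$ is an integer and $d(X)>C_0\log K$, then $X$ contains $K$ points whose squared mutual distances lie in $[8\log K,128\log K]$.*

PROOF. Put $\varrho^2=8\log K$ and suppose that there are no such points. For $r\ge\varrho$, a ball of radius $2r$ contains fewer than $K$ points of $X$ at mutual distances at least $r$, since otherwise we could multiply them by $\varrho/r$. Its intersection with $X$ is therefore covered by $K$ balls of radius $r$.

Let $\mathcal N$ be a maximal $4\varrho$-separated subset of $X$. By iteration, a ball of radius $2^{j+2}\varrho$ contains at most $K^{j+2}$ points of $\mathcal N$. Let $\hat x$ be a point of $\mathcal N$ nearest to the observation, and let $x_0\in\mathcal N$ satisfy $\|x-x_0\|\le4\varrho$. A point at distance $r\ge16\varrho$ from $x_0$ is preferred to $x_0$ with probability at most $e^{-r^2/32}$. Thus, for $j\ge2$,

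$$P\big(2^{j+2}\varrho\le\|\hat x-x_0\|<2^{j+3}\varrho\big)\le K^{j+3-4^{j+1}} .$$

Summing over $j$ gives $d(X)\le C_0\log K$. □

Let $\varphi$ be the standard Gaussian density. For a finitely supported law $Q$ on $X$ and $\lambda\in(0,1]$, define

$$q_\lambda(y)=\int\varphi(y-\lambda x)\,Q(dx),\qquad\imath_\lambda(x,y)=\log\frac{\varphi(y-\lambda x)}{q_\lambda(y)} .$$

We write $\imath_\lambda$ for the random variable $\imath_\lambda(x,\lambda x+Z)$, where $x\sim Q$.

**Lemma 4.** *There is an absolute constant $C_1$ with the following property. Let $0<c\le1$ and $\gamma\ge1$ satisfy $C_1\gamma\le c\sqrt{d(X)}$. Then there exist $Q$, $u\ge0$ and $1/16\le\lambda'<\lambda''\le1$ such that*

$$\lambda''-\lambda'\le\frac{C_1c}{\sqrt{d(X)}},\qquad P(\imath_{\lambda''}>u+\gamma)-P(\imath_{\lambda'}>u-\gamma)\ge\frac c8 .$$

PROOF. Take the points given by Lemma 3 with $K=\lfloor\exp(d(X)/2C_0)\rfloor$, and let $h=\log K$. As $d(X)\ge C_1^2$, a large $C_1$ ensures that $h$ is large, that $h\simeq d(X)$ and that $\gamma\le c\sqrt h/8$.

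*Step 1: a threshold for each point.* Let $Q^0$ be uniform on the $K$ points, with associated functions $q^0_\lambda$ and $\imath^0_\lambda$. Then

$$\imath^0_\lambda(x,\lambda x+Z)=-\log\frac1K\sum_{x'}e^{W_{x'}},\qquad W_{x'}=\lambda\langle Z,x'-x\rangle-\tfrac12\lambda^2\|x'-x\|^2 .$$

For fixed $x$, this function of $Z$ is $\sqrt{128h}$-Lipschitz. By the Gaussian Poincaré inequality, its variance is at most $128h$.

Its mean $g_x(\lambda)$ is a Kullback divergence, hence non-negative. Keeping only the term $x'=x$ gives $g_x(\lambda)\le h$. Jensen's inequality gives $g_x(\lambda)\le64\lambda^2h$, so that $g_x(1/16)\le h/4$. At $\lambda=1$,

$$\mathbb E\log\sum_{x'}e^{W_{x'}}\le2\log\sum_{x'}\mathbb Ee^{W_{x'}/2}=2\log\sum_{x'}e^{-\|x'-x\|^2/8}\le2\log2 .$$

Hence $g_x(1)-g_x(1/16)\ge h/2$.

Divide $[1/16,1]$ into $\lfloor\sqrt h/1000\rfloor$ equal intervals. For each $x$, the function $g_x$ increases by at least $500\sqrt h$ over one of them, say $[\lambda^-,\lambda^+]$. There is then an integer $g\in[200\sqrt h,h]$ with

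$$g_x(\lambda^-)\le g-200\sqrt h,\qquad g_x(\lambda^+)\ge g+200\sqrt h .$$

*Step 2: a common threshold.* There are at most $h^2$ choices for the interval and the integer. Fix the most frequent choice, and let $Q$ be uniform on the corresponding points. Then $q_\lambda\le h^2q^0_\lambda$. Under $q_\lambda$, the event $\{q_\lambda<h^{-2}q_\lambda^0\}$ has probability at most $h^{-2}$. Outside this event, $|\imath_\lambda-\imath^0_\lambda|\le2\log h\le\sqrt h$. Chebyshev's inequality now yields

$$P(\imath_{\lambda^-}>g-\sqrt h)\le\tfrac14,\qquad P(\imath_{\lambda^+}>g+\sqrt h)\ge\tfrac34 .\tag{6.6}$$

*Step 3: subdivision.* Let $n=\lceil1/c\rceil\le2/c$, and let $\lambda^-=\lambda_0<\dots<\lambda_n=\lambda^+$ be equally spaced. Average the sum

$$\sum_{i=1}^n\big[P(\imath_{\lambda_i}>u+\gamma)-P(\imath_{\lambda_{i-1}}>u-\gamma)\big]$$

over $u$ uniform on $[g-\sqrt h,g+\sqrt h]$. Without the shifts $\pm\gamma$, the sum telescopes and is at least $1/2$ by (6.6). Each of the $2n$ shifts costs at most $\gamma/(2\sqrt h)$ on average. The average is thus at least $1/4$.

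For some $u$ and some $i$, the bracket is therefore at least $1/(4n)\ge c/8$. Finally, $\lambda_i-\lambda_{i-1}\le2000c/\sqrt h$. □

The next lemma is an instance of the construction of Benaloh and Leichter [6]. What matters here is that the size of the $l$-th share does not depend on the total number of shares.

**Lemma 5.** *Let $\mathcal A$ be a family of subsets of $\{1,\dots,q\}$, closed under taking supersets, with $\emptyset\notin\mathcal A$. There is a random map from $J\in\mathbb Z_M$ to shares $S_l\in\mathbb Z_M^{2^{l-1}}$, $l\le q$, with the following property. If $G\in\mathcal A$, then $S_G=(S_l)_{l\in G}$ determines $J$. If $G\notin\mathcal A$, then the law of $S_G$ does not depend on $J$.*

PROOF. We use induction on $q$, the case $q=0$ being empty. On $\{2,\dots,q\}$, define $\mathcal A_0=\{G:G\in\mathcal A\}$ and $\mathcal A_1=\{G:G\cup\{1\}\in\mathcal A\}$. Note that $\mathcal A_0\subset\mathcal A_1$.

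First share $J$ according to $\mathcal A_0$. If $\{1\}\in\mathcal A$, set $S_1=J$, which completes the construction. Otherwise draw $S_1$ uniformly, and share $J+S_1$ according to $\mathcal A_1$ with independent randomness. An index $l\ge2$ receives at most $2\cdot2^{l-2}$ symbols, and every set of $\mathcal A$ recovers $J$.

In the second case, let $G\notin\mathcal A$. If $1\notin G$, the first batch held by $G$ reveals nothing, and the second depends only on the uniform variable $J+S_1$. If $1\in G$, then $G\setminus\{1\}$ lies in neither $\mathcal A_1$ nor $\mathcal A_0$, so the law of both batches is free of $(J,S_1)$. □

We now combine these tools. For a labelled prior on a product $X_1\times\dots\times X_q$, observed in white noise, let $D_l$ be the contribution of the $l$-th factor to $D$.

**Proposition 1.** *There are absolute constants $C_2,c_2>0$ with the following property. Let $X_1,\dots,X_q$ be star-shaped sets with $d_l:=d(X_l)\ge C_216^lL^2$, and let $\omega_1,\dots,\omega_q>0$. Then some labelled prior on $X_1\times\dots\times X_q$, with $M$ labels, satisfies*

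$$\sum_l\omega_lD_l\ge c_2L\Big(\sum_l\omega_l^2d_l\Big)^{1/2}.$$

The proof uses Wyner's randomized encoding [20], Shannon's threshold decoding [19], the soft covering argument of [14], and the link between information and quadratic error of Guo, Shamai and Verdú [13]. The abrupt change in the quadratic error of a good code is a known phenomenon; see [18].

PROOF. Put

$$V=\Big(\sum_l\omega_l^2d_l\Big)^{1/2},\qquad c_l=\frac{\omega_l\sqrt{d_l}}V .$$

We keep only the indices with $c_l\ge2^{-l}$, and put a zero signal in the other factors. Over the indices kept, $\sum c_l^2\ge2/3$.

Let $\nu=1-e^{-1/192}$ and let $h_2$ be the binary entropy function. Fix an absolute $\alpha\in(0,1/2)$ such that $\alpha L+h_2(\alpha)\le\nu L/4$ for all $M\ge2$. If $J$ takes $M$ values, conditional entropies then satisfy

$$P(O\ne O')\le\alpha\quad\Longrightarrow\quad|H(J\mid O)-H(J\mid O')|\le\nu L/4 .\tag{6.7}$$

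Indeed, with $B=\mathbf 1_{\{O\ne O'\}}$, we have $H(J\mid O)\le H(B)+H(J\mid O,B)\le h_2(\alpha)+\alpha L+H(J\mid O')$.

*Step 1: construction.* Set

$$\alpha_l=2^{-l}\alpha,\qquad M_l=M^{2^{l-1}},\qquad\gamma_l=\log(2M_l/\alpha_l^2).$$

Then $1\le\gamma_l\lesssim2^lL$, while $c_l\sqrt{d_l}\ge\sqrt{C_2}\,2^lL$. For large $C_2$, Lemma 4 applies to $(X_l,c_l,\gamma_l)$. It provides $Q_l,u_l,\lambda_l',\lambda_l''$ such that

$$p_l'=P(\imath_{\lambda'_l}>u_l-\gamma_l)\qquad\text{and}\qquad p_l''=P(\imath_{\lambda''_l}>u_l+\gamma_l)$$

satisfy $p_l''-p_l'\ge c_l/8$.

Let $P'$ and $P''$ be the laws of random sets containing each index $l$ independently, with probabilities $p_l'$ and $p_l''$ respectively. Let $\mathcal A=\{G:P''(G)>P'(G)\}$. Since $p_l''>p_l'$, this family is closed under supersets and does not contain $\emptyset$.

The Hellinger affinity of the $l$-th pair of Bernoulli laws is at most $(1-c_l^2/64)^{1/2}\le e^{-c_l^2/128}$. Affinities multiply, and the total variation distance is at least one minus the affinity. Hence

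$$P''(\mathcal A)-P'(\mathcal A)\ge\nu .\tag{6.8}$$

Let $J$ be uniform on $\mathbb Z_M$, and share it according to $\mathcal A$ by Lemma 5. The share $S_l$ takes at most $M_l$ values. For each $l$ and each possible value of $S_l$, draw $K_l=\lceil e^{u_l}\rceil$ independent words from $Q_l$. Denote this codebook by $\mathcal C$. Let $x_l$ be chosen uniformly among the words attached to $S_l$.

For a vector of amplitudes $\lambda=(\lambda_l)$, the observation is $y^\lambda=(\lambda_lx_l+Z_l)_l$. For fixed $\mathcal C$ and $\lambda$, this defines a labelled prior on $\prod_lX_l$, because the $X_l$ are star-shaped.

*Step 2: entropy at $\lambda''$.* Say that a word $x$ of the $l$-th codebook passes if $\imath_{\lambda_l''}(x,y_l^{\lambda''})>u_l+\gamma_l$. Let $G$ be the set of indices for which the transmitted word passes. When the randomness of $\mathcal C$ is included, $G$ has law $P''$ and is independent of $J$ and the shares. Thus

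$$H(J\mid G,S_G)=L\,(1-P''(\mathcal A)).$$

Every other word is independent of the observation. By Markov's inequality, it passes with probability at most $e^{-u_l-\gamma_l}$. The probability that some such word passes is at most $\sum_lK_lM_le^{-u_l-\gamma_l}\le\alpha$. Outside this event, $(G,S_G)$ can be read from $(y^{\lambda''},\mathcal C)$. By (6.7),

$$H(J\mid y^{\lambda''},\mathcal C)\le L\,(1-P''(\mathcal A))+\nu L/4 .\tag{6.9}$$

*Step 3: entropy at $\lambda'$.* Fix $l$. Given $\mathcal C$ and $S_l=w$, the $l$-th observation has density

$$m_w(y)=K_l^{-1}\sum_x\varphi(y-\lambda_l'x),$$

where the sum is over the words attached to $w$. Let $m_w^\circ(y)$ be the same sum, restricted to the words with $\imath_{\lambda_l'}(x,y)\le u_l-\gamma_l$.

The mean $q^\circ$ of $m_w^\circ$ over the codebook does not depend on $w$, and has total mass $1-p_l'$. By independence of the words,

$$\operatorname{Var}m_w^\circ(y)\le K_l^{-1}e^{u_l-\gamma_l}q_{\lambda_l'}(y)^2\le\alpha_l^2\,q_{\lambda_l'}(y)^2 .$$

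Therefore $\mathbb E\|m_w^\circ-q^\circ\|_1\le\alpha_l$.

Let $\tilde m_w$ be the probability density proportional to $m_w-m_w^\circ$, chosen arbitrarily if this function vanishes. The total variation distance between $m_w$ and $q^\circ+p_l'\tilde m_w$ is at most $\|m_w^\circ-q^\circ\|_1$. A draw from $q^\circ+p_l'\tilde m_w$ uses the value $w$ only on an independent event of probability $p_l'$.

We can thus couple $y^{\lambda'}$ with a vector $\tilde y$ so that $P(y^{\lambda'}\ne\tilde y)\le\alpha$. Here $(\tilde y,\mathcal C)$ is generated from $(G,S_G)$ and independent randomness, and $G\sim P'$ is independent of $J$ and the shares. Data processing and (6.7) give

$$H(J\mid y^{\lambda'},\mathcal C)\ge L\,(1-P'(\mathcal A))-\nu L/4 .\tag{6.10}$$

*Step 4: conclusion.* By (6.8)–(6.10), there is a fixed codebook for which $H(\lambda):=H(J\mid y^\lambda)$ satisfies

$$H(\lambda')-H(\lambda'')\ge\nu L/2 .$$

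Write $H(\lambda)=\mathbb EU_\lambda(J,y^\lambda)$, where $U_\lambda(i,y)=-\log P_\lambda(J=i\mid y)$. The derivatives of $U_\lambda$ grow at most linearly in $y$, so we may differentiate under the expectation. The derivative in $\lambda$ at fixed $y$ has mean zero, since the posterior probabilities sum to one. Moreover $\nabla_yU_\lambda=-\Delta$. By Lemma 2(ii), whose proof applies to each factor separately,

$$\frac{\partial H}{\partial\lambda_l}=-\mathbb E\langle x_l,\Delta_l\rangle=-\frac{D_l}{\lambda_l}.$$

By the mean value theorem, at some $\lambda$ on the segment $[\lambda',\lambda'']$,

$$\frac{\nu L}2\le\sum_l\frac{\lambda_l''-\lambda_l'}{\lambda_l}\,D_l\le16C_1\sum_l\frac{c_l}{\sqrt{d_l}}\,D_l=\frac{16C_1}V\sum_l\omega_lD_l .$$

This proves the proposition. □

### 6.4. Proof of Theorem 3

Under either assumption $\Theta$ is star-shaped, so the upper bound is Theorem 2.

**Lower bound under Assumption B1.** For $\omega\in\{2^i:i\in\mathbb Z\}$, merge into one *band* the blocks whose smallest variance lies in $[\omega,2\omega)$. Each band is finite, and $\omega\le\sigma_k^2\le2\Gamma\omega$ on it.

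Let $X_\omega$ be the set of vectors $(\theta_k/\sigma_k)$, with $k$ in the band and $\theta\in\Theta$. It is star-shaped, and we write $d_\omega=d(X_\omega)$. A labelled prior on finitely many of the $X_\omega$, completed by zeros, gives a labelled prior on $\Theta$ with

$$D\ge\sum_\omega\omega D_\omega .\tag{6.11}$$

Estimating each band separately shows that $\rho_t(\Theta)\lesssim\sum_\omega\min(1,\omega/t)\,\omega d_\omega$. Put $d_-=16C_2\log^22$ and $d_+=16C_2L^2$. Optimizing in $t$, we get $\Phi_M(\Theta)\lesssim A_1+A_2+A_3$, where

$$A_1=\sum_{d_\omega<d_-}\omega d_\omega,\qquad A_2=\sum_{d_-\le d_\omega<d_+}\omega d_\omega,\qquad A_3=L\Big(\sum_{d_\omega\ge d_+}\omega^2d_\omega\Big)^{1/2}.$$

By (6.2), it suffices to bound each of these terms by a multiple of $\sup D$. By monotone convergence, we may restrict each sum to finitely many bands, with $d_\omega>0$.

Say that a band has class $i\in\mathbb Z$ if $16^id_+\le d_\omega<16^{i+1}d_+$. In each sum, keep from each class only the band with the largest $\omega$. Since the values of $\omega$ are distinct powers of two, this divides the sum by at most $32$.

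*The term $A_1$.* The risk of the zero estimator shows that $\sup_{x\in X_\omega}\|x\|^2\ge d_\omega$. Hence $X_\omega$ contains a point of squared norm $d_\omega/2$. Together, these points define $\theta\in\Theta$ with $\|\theta\|^2\gtrsim A_1$ and $\sum_k\theta_k^2/\sigma_k^2\le2d_-$.

Give the points $0$ and $\theta$ equal masses and different labels. Then $D=\|\theta\|^2\,\mathbb E[p(1-p)]$, where $p$ is the posterior probability of $\theta$. This expectation is a positive continuous function of $\sum_k\theta_k^2/\sigma_k^2$. Hence $D\gtrsim A_1$.

*The term $A_2$.* Let

$$M_\omega=\Big\lfloor\exp\sqrt{d_\omega/(16C_2)}\Big\rfloor\ge2 .$$

Then $\log M_\omega\simeq\sqrt{d_\omega}$. Proposition 1, with $q=1$, gives a prior on $X_\omega$ with $M_\omega$ labels and $D_\omega\gtrsim d_\omega$.

In class $i\le-1$ we have $\log M_\omega\le4^{i+1}L$. So the band of class $-1$ uses at most $M$ labels. The independent product of the priors on all the other bands also uses at most $M$ labels, and leaves each $D_\omega$ unchanged. By (6.11), one of these two priors has $D\gtrsim A_2$.

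*The term $A_3$.* List the bands by increasing class. The $l$-th one satisfies $d_\omega\ge16^{l-1}d_+=C_216^lL^2$. Proposition 1 and (6.11) give a prior with $D\gtrsim A_3$.

**Lower bound under Assumption B2.** Set

$$\Psi_t(\theta)=\sum_k\min(1,\sigma_k^2/t)\min(\theta_k^2,\sigma_k^2).$$

For $\theta\in\Theta$, let $\mathcal B(\theta)=\prod_k[-|\theta_k|,|\theta_k|]\subset\Theta$. Independent symmetric priors on $\pm\min(|\theta_k|,\sigma_k)$ show that

$$\rho_t(\Theta)\ge\rho_t(\mathcal B(\theta))\gtrsim\Psi_t(\theta).\tag{6.12}$$

Conversely, under a finitely supported prior, the Bayes risk of the $k$-th coordinate is at most $\min(\mathbb E\theta_k^2,\sigma_k^2)$. By quadratic convexity, $(\mathbb E\theta_k^2)_k$ is the sequence of squares of a point of $\Theta$. Lemma 1, applied to the weighted norm, gives

$$\rho_t(\Theta)\le\sup_{\theta\in\Theta}\Psi_t(\theta).\tag{6.13}$$

This is the hardest rectangle principle of [11]. Together, (6.12) and (6.13) prove that $\Phi_M(\Theta)$ is equivalent to (1.4).

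Finally, let $\phi$ be any finite number with $0<\phi\le\Phi_M(\Theta)$, and put $t_0=\phi/(2L^2)$. Then $\rho_{t_0}(\Theta)\ge\phi/2$. By (6.12) and (6.13), some rectangle $\mathcal B\subset\Theta$ satisfies $\rho_{t_0}(\mathcal B)\gtrsim\phi$.

For $t\le t_0$ we have $\rho_t(\mathcal B)\ge\rho_{t_0}(\mathcal B)$, and for $t\ge t_0$ we have $tL^2\ge\phi/2$. Hence $\Phi_M(\mathcal B)\gtrsim\phi$. A rectangle satisfies Assumption B1, with blocks of size one and $\Gamma=1$. Therefore

$$\mathcal R_M(\Theta)\ge\mathcal R_M(\mathcal B)\gtrsim\phi,$$

with an absolute constant. This completes the proof of Theorem 3. □
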